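# OPTIMAL BATCHING WHEN LARGER BATCHES COST MORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When all model runs cost the same, suitably combined equal, uneven and overlapping batches give equally short confidence intervals. We show that this tie breaks when larger batches cost more. Let a run on $m$ observations cost $c(m)$, with $c(m)/m$ nondecreasing. We consider $n$ i.i.d. observations and the class of black-box functionals having a von Mises expansion with mean-square remainder at most $m^{-s}$, where $s>1$. We determine the minimax expected interval length, up to constants, for every data size, budget and such cost function. The lower bounds allow adaptive and data-dependent runs. For $c(m)=m^p$ with $p>1$ and $s\ge2$, the length of the full-data normal interval is asymptotically attainable over this class exactly when the budget outgrows a threshold. The threshold is $n^{(p+1)/2}$ for equal batches and $n^{1+(p-1)/s}$ for disjoint batches. For unrestricted batches it is $n$, $n\log^2n$ or $n^{p/s}$, according as $p<s$, $p=s$ or $p>s$.

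## 1 INTRODUCTION

Batching builds a confidence interval (CI) by running a model on several subsets of the data and combining the outputs. It needs neither derivatives nor access to the model's code, which makes it a natural tool for expensive black boxes. He and Lam (2023, 2024) asked which batching scheme is best under a computation budget. Measuring the budget by the number of runs, they found a tie: with the right interval formula, equal, uneven and suitable overlapping designs have the same asymptotic expected length.

Counting runs is appropriate when run time is insensitive to batch size, as those papers assume. Many models are expensive for the opposite reason. A direct solver for a kernel method takes cubic time in the number of observations, and a sample average approximation grows with its number of scenarios. One run on the full data may then be unaffordable. Small batches are cheap, but their bias does not average out.

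This leads to the question we study: *when larger batches cost more, what is the shortest CI that a given budget can buy, and which batches attain it?* We allow any cost $c(m)$ with $c(m)/m$ nondecreasing. The data are i.i.d., and the functional has smoothness $s>1$ in the sense of Assumption 1. Optimality refers to the worst case over this class, which places no limit on dimension.

Our main result, Theorem 3, is that among all procedures, the budget needed for length of order $\varepsilon\ge n^{-1/2}$ is
$$\varepsilon^{-2}\Bigg(\sum_{m=1,2,4,\ldots;\ m\le\varepsilon^{-2/s}}\sqrt{c(m)\,m^{-s}}\Bigg)^2 .$$
Theorems 1 and 2 give the corresponding budgets for equal and for disjoint batches. For $c(m)=m^p$ with $p>1$, we also characterize when a CI can asymptotically match the normal interval that uses the full-data estimate and the true variance. This is possible if and only if the budget divided by the following threshold tends to infinity.

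| Batches | Threshold |
|---|---|
| One common size, overlap allowed | $n^{1+(p-1)/\min(s,2)}$ |
| Disjoint, any sizes | $n^{1+(p-1)/s}$ |
| Unrestricted | $n$ if $p<s$; $\ n\log^2n$ if $p=s$; $\ n^{p/s}$ if $p>s$ |

For $s>2$ the three rows are separated by powers of $n$, so an optimal scheme must use both uneven sizes and overlap. When $s>p$, it delivers full-data precision with any budget that outgrows $n$, although one full-data run costs $n^p$.

We briefly review related work. Averaging equal disjoint batches is known as divide and conquer. Its requirement that batches be larger than $\sqrt n$, and its improvement by bias correction, are studied by Zhang et al. (2013) and Rosenblatt and Nadler (2016). Higher-order extrapolation in the sample size goes back to Quenouille (1956) and Schucany et al. (1971). Chassagneux et al. (2022) apply it to functionals of measures and obtain, for quadratic cost, the rate in our second row. The rate upper bounds in Theorems 1 and 2 are thus essentially known. The bag of little bootstraps (Kleiner et al. 2014) and the studentized cheap bootstrap (He et al. 2026) reduce the cost of assessing a full-data estimate, which must still be computed.

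The closest work is antithetic multilevel Monte Carlo (Giles 2008, 2015; Blanchet et al. 2019; Szpruch and Tse 2021). It compares a batch with its two halves, which cancels the linear term and leaves variance of order $m^{-2}$. This gives linear cost for $p<2$. For $p,s>2$, combining that variance with extrapolation (cf. Lemaire and Pagès 2017) gives the budget $n^{1+(p-2)/s}$. Lower bounds with level-dependent costs appear in Creutzig et al. (2009), for integration over function spaces.

We go beyond these results in two ways. First, we construct a difference of overlapping batches that cancels polynomials of any prescribed degree exactly and has variance of order $m^{-s}$. It rests on the classical polarization identity (see Ramshaw 1989), and we allocate its replications by Giles's rule. Second, we prove matching lower bounds for all three classes. These show that the multilevel cost formula, including its logarithmic factor, cannot be improved by any black-box procedure.

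Sections 2, 3 and 4 treat equal, disjoint and overlapping batches. Section 5 gives an upper bound for dependent data, and Section 6 concludes. The appendices contain standard results and the proofs of four auxiliary lemmas.

## 2 OPTIMALITY AMONG BATCHING WITH EQUAL BATCH SIZES

Let $X_1,\ldots,X_n$ be i.i.d. from $P$, and let the target be $\psi(P)$. Write $\hat P_B$ for the empirical distribution of $\{X_i:i\in B\}$, and $\hat P_m$ for that of the first $m$ observations.

A *run* selects a nonempty batch $B$ and a distribution $Q$ supported on $\{X_i:i\in B\}$. It returns $\psi(Q)$ and costs $c(|B|)$. Throughout, the cost per observation $w(m):=c(m)/m$ is positive and nondecreasing.

A *procedure with budget $T$* makes runs of total cost at most $T$ and reports an interval $\mathcal C$ of length $|\mathcal C|$. Each run may depend on the data, earlier outputs and independent randomization. The procedure has access to $\psi$ only through runs. We call it *equal-size* if all runs use $Q=\hat P_B$ with one size $|B|$ fixed in advance, and *disjoint* if its batches are pairwise disjoint.

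Fix $s>1$ and a level $1-\alpha\in(0,1)$, and put
$$k=\lceil s\rceil-1,\qquad r=\min(s,2),\qquad \nu=(s-1)/2 .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$ and $\alpha$, and also on $p$ in statements about $c(m)=m^p$. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|$ for a Euclidean or Hilbert norm. For $a>1$ and $0<\varepsilon\le1$, let $M_a(\varepsilon)$ be the largest power of two $m$ with $m^{-a}\ge\varepsilon^2$. Thus $M_a(\varepsilon)\asymp\varepsilon^{-2/a}$.

**Assumption 1** There is a symmetric kernel $h$ of $k$ variables such that:

(i) $Eh(X_1,\ldots,X_k)=0$, and $\|h(X_{i_1},\ldots,X_{i_k})\|_2\le1$ for all indices, distinct or not.

(ii) The influence function $\varphi(x):=kEh(x,X_2,\ldots,X_k)$ satisfies $\|\varphi(X_1)\|_{2s}\le1$.

(iii) The remainder $R(Q):=\psi(Q)-\psi(P)-\int h\,dQ^k$ satisfies $\|R(\hat P_m)\|_2\le m^{-s/2}$ for all $m\ge1$.

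Let $\mathcal M_s$ be the class of all such pairs $(\psi,P)$, on any sample space, and put $\sigma^2=E\varphi(X_1)^2$. The single kernel $h$ collects the von Mises terms of orders $1$ through $k$.

**Example 1** (smooth functions of means) Let $\psi(Q)=f(\int\Phi\,dQ)$, where $\Phi$ takes values in a separable Hilbert space, and let $\theta=E\Phi(X_1)$. Suppose $\delta:=(E\|\Phi(X_1)-\theta\|^{2s})^{1/(2s)}$ is positive and finite. Suppose also that there are symmetric $j$-linear forms $A_j$ of norm at most $H$ with
$$\Big|f(\theta+z)-f(\theta)-\sum_{j=1}^kA_j(z,\ldots,z)\Big|\le H\|z\|^s$$
whenever $\theta+z$ lies in the convex hull of the range of $\Phi$.

Take $h$ to be the symmetrization of $\sum_jA_j(\Phi(x_1)-\theta,\ldots,\Phi(x_j)-\theta)$, so that $\varphi=A_1(\Phi-\theta)$. By Hölder's inequality and (A.1), $\psi$ satisfies Assumption 1 after division by a constant multiple of $H\max(\delta,\delta^s)$.

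For instance, a kernel ridge prediction with fixed positive penalty, bounded kernel and bounded response has the form $\langle v_0,(C+\lambda I)^{-1}v\rangle$, where $(C,v)$ is the mean of a bounded feature. It is covered for every $s$.

**Definition 1** Fix a class of procedures. Let $\ell(n,T)$ be the infimum of $\sup_{\mathcal M_s}E|\mathcal C|$ over its members with budget $T$ whose coverage is at least $1-\alpha$ throughout $\mathcal M_s$.

(a) A function $T(\varepsilon)$ is an *optimal budget* if $\ell(n,T(\varepsilon))\asymp\max(\varepsilon,n^{-1/2})$ for all $n\ge1$ and $0<\varepsilon\le1$.

(b) A sequence of procedures is *efficient* if, for every $\sigma_0>0$ and uniformly over the members of $\mathcal M_s$ with $\sigma\ge\sigma_0$, its coverage tends to $1-\alpha$ and $\sqrt n|\mathcal C|/\sigma\to2z_{1-\alpha/2}$ in probability.

(c) A sequence $\tau_n$ is an *efficiency threshold* if the class contains an efficient sequence with budgets $T_n$ exactly when $T_n/\tau_n\to\infty$.

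All our budget functions are decreasing and have $T(1)=c(1)$. Since $\ell$ is monotone in $T$, part (a) then determines $\ell$ at every budget $T\ge c(1)$:
$$\ell(n,T)\asymp n^{-1/2}+\inf\{\varepsilon\le1:T(\varepsilon)\le T\}.$$

The next four lemmas serve all three classes and are proved in Appendix B.

**Lemma 1** On $\mathcal M_s$,
$$\Big\|\psi(\hat P_m)-\psi(P)-\int\varphi\,d\hat P_m\Big\|_2\lesssim m^{-r/2}.$$
Moreover, $E\psi(\hat P_m)=\psi(P)+g(1/m)+O(m^{-s/2})$ for a polynomial $g$ of degree at most $k-1$ with $g(0)=0$.

In particular, $\psi(\hat P_m)$ has bias $O(m^{-r/2})$ and variance $O(1/m)$, and it is asymptotically normal with variance $\sigma^2/m$.

**Lemma 2** Let $\varepsilon^2T(\varepsilon)$ be nonincreasing, with $T(1)=c(1)$. Suppose that for all $\varepsilon$ below a constant, one of our classes contains an estimator with root-mean-square error $O(\varepsilon)$ on $\mathcal M_s$ and cost $O(T(\varepsilon))$ that uses $O(\varepsilon^{-2})$ observations. Then $\ell(n,T(\varepsilon))\lesssim\max(\varepsilon,n^{-1/2})$ for all $\varepsilon\le1$.

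**Lemma 3** Let $Y_1,\ldots,Y_K$ be copies of one statistic, computed on disjoint groups of $d$ observations, with $Y_1$ using the first $d$. Let $\bar Y$ and $S^2$ be their sample mean and variance, and let $\Gamma$ be any statistic. Suppose that $K\to\infty$, $Kd/n\to1$ and, uniformly on $\mathcal M_s$,
$$\Big\|Y_1-EY_1-\int\varphi\,d\hat P_d\Big\|_2=o(d^{-1/2}),\qquad \|\Gamma-(\psi(P)-EY_1)\|_2=o(n^{-1/2}).$$
Then the interval
$$\bar Y+\Gamma\pm t_{K-1;1-\alpha/2}\,S/\sqrt K\tag{1}$$
is efficient, and its center is within $o(n^{-1/2})$ of $\psi(\hat P_n)$ in $L^2$.

For lower bounds, let $P$ be uniform on $\{1,\ldots,N\}$ and identify distributions with vectors in $\mathbb R^N$. A run on a batch $B$ then has
$$\|Q\|^2\ge1/|B|.\tag{2}$$
Call a pair $(\rho,t)$ *hard* for a procedure if, for all large $N$, there are a random functional $\psi$, a random variable $\Theta$ and an event $G$ of probability at least $3/4$, all independent of the data and the procedure's randomization, such that:

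- **(H1)** On $G$, $(\kappa\psi,P)\in\mathcal M_s$ and $\sigma\asymp t$, where $\kappa>0$ depends only on $s$. Also $(\psi(P)-\Theta)1_G\to0$ in probability as $N\to\infty$.
- **(H2)** When the observations are distinct, $\Theta$ is Gaussian with variance $\gtrsim\rho^2$, conditionally on some information that includes everything the procedure sees.

**Lemma 4** (a) If $(\rho,t)$ is hard for a procedure whose coverage is at least $1-\alpha$ on $\mathcal M_s$, then $\sup_{\mathcal M_s}E|\mathcal C|\gtrsim\rho$.

(b) A sequence of procedures is not efficient if, for every $\Lambda$, there is $t>0$ such that for infinitely many $n$ the $n$th procedure has a hard pair $(\rho_n,t)$ with $\sqrt n\rho_n/t\ge\Lambda$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. By (2), $\chi(m\|Q\|^2)$ vanishes in every run of size at most $m$.

**Theorem 1** For equal-size procedures, $T_E(\varepsilon)=\varepsilon^{-2}w(M_r(\varepsilon))$ is an optimal budget. If $c(m)=m^p$ with $p>1$, then $\tau_n=n^{1+(p-1)/r}$ is an efficiency threshold. Both are attained with disjoint batches.

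*Proof.* *Upper bounds.* Let $M=M_r(\varepsilon)\le\varepsilon^{-2}$, and average the outputs of $\lceil\varepsilon^{-2}/M\rceil$ disjoint batches of size $M$. By Lemma 1 the error is $O(\varepsilon)$. The cost is at most $2T_E(\varepsilon)$, so Lemma 2 applies.

If $T_n/\tau_n\to\infty$, use $\lfloor n/m\rfloor$ disjoint batches of size $m=\lceil\lambda n^{1/r}\rceil$, where $\lambda\to\infty$ slowly. The cost is $O(\lambda^{p-1}\tau_n)$, and Lemma 3 applies with $\Gamma=0$.

*Hard pairs.* Let $m$ be the common size and let $0<t\le1$. Take $\zeta,\xi(1),\ldots,\xi(N)$ i.i.d. standard normal, and consider
$$\psi(Q)=t\int\xi\,dQ+\zeta m^{-s/2}\chi(m\|Q\|^2),\qquad \Theta=\zeta m^{-s/2};\tag{3}$$
$$\psi(Q)=t\int\xi\,dQ+\zeta(\|Q\|^2-1/m),\qquad \Theta=-\zeta/m;\tag{4}$$
$$\psi(Q)=t\int(\xi+\zeta)\,dQ,\qquad \Theta=t\zeta.\tag{5}$$
We use (4) only when $s>2$. Let $G$ be the event that $|\zeta|\le2$ and that the variance and the absolute central moment of order $2s$ of $\xi$ under $P$ are within a factor of two of their Gaussian values. Its probability tends to $P(|\zeta|\le2)>3/4$.

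We check (H1). In each model, $\varphi=t(\xi-\int\xi\,dP)$. Model (5) has no remainder. Neither does (4), because $\|Q\|^2=1/N+\|Q-P\|^2$, and $\|Q-P\|^2$ is the quadratic form of the bounded degenerate kernel $1\{x=y\}-1/N$.

In (3), take $N\ge8m$. The cutoff equals $1$ unless $\|Q-P\|>(8m)^{-1/2}$. Hence the remainder is at most $2\cdot8^{s/2}\|Q-P\|^s$ in absolute value, and (A.1) gives Assumption 1(iii) up to a constant.

For (H2), use (3) if $s\le2$ and (4) if $s>2$. No output from $m$ distinct observations depends on $\zeta$. Therefore
$$(m^{-r/2},t)\ \text{is hard}.\tag{6}$$
In (5), reveal $\xi(x)+\zeta$ at the $D$ points used in any run. The posterior variance of $\Theta$ is $t^2/(1+D)$. Since $D\le T/w(m)$,
$$\big(t\min\{1,\sqrt{w(m)/T}\},\,t\big)\ \text{is hard}.\tag{7}$$
Since also $D\le n$, model (5) shows that $(n^{-1/2},1)$ is hard for every procedure, in any class and with any budget.

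*Lower bounds.* Let $T=T_E(\varepsilon)$ and $t=1$. If $m\le M$, then (6) gives $\rho\ge\varepsilon$. If $m>M$, then (7) does. Lemma 4(a) applies.

Finally, suppose $T_n\le\Lambda_0\tau_n$ along a subsequence. Fix a large $\lambda$ and put $t=\lambda^{-r}$. If $m\le\lambda n^{1/r}$, then (6) gives $\sqrt n\rho/t\ge\lambda^{r/2}$. Otherwise (7) gives $\sqrt n\rho/t\ge\min\{\sqrt n,(\lambda^{p-1}/\Lambda_0)^{1/2}\}$. Lemma 4(b) rules out efficiency. □

Thus overlap is of no help while all batches have one size. Model (4) shows why: at a single size, even a quadratic bias cannot be told apart from the target.

## 3 OPTIMALITY AMONG DISJOINT BATCHES WITH GENERAL SIZES

Using several sizes makes the polynomial part of the bias identifiable. The next theorem measures the gain.

**Theorem 2** For disjoint procedures, $T_D(\varepsilon)=\varepsilon^{-2}w(M_s(\varepsilon))$ is an optimal budget. If $c(m)=m^p$ with $p>1$, then $\tau_n=n^{1+(p-1)/s}$ is an efficiency threshold.

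*Proof.* *Upper bounds.* Let $L_1,\ldots,L_k$ be the Lagrange basis polynomials for the nodes $1,1/2,\ldots,1/k$. Let $\bar Y_j$ be an average of outputs from batches of size $jb$, with all batches disjoint. By Lemma 1, for $0\le x\le1$,
$$E\sum_{j=1}^kL_j(x)\bar Y_j=\psi(P)+g(x/b)+O(b^{-s/2}).\tag{8}$$
For $M=M_s(\varepsilon)\ge k$, take $b=\lfloor M/k\rfloor$, use $\lceil\varepsilon^{-2}/M\rceil$ batches of each size, and set $x=0$. The bias and standard deviation are $O(\varepsilon)$, and the cost is $O(T_D(\varepsilon))$. Lemma 2 applies.

For efficiency, let the integer $\lambda\to\infty$ slowly and put $b=\lceil\lambda n^{1/s}\rceil$. Compute $\bar Y_j$ from $\lfloor n/(\lambda kjb)\rfloor$ batches. Together these use at most $n/\lambda$ observations. Divide the remaining data into as many batches of size $\lambda b$ as possible, with outputs $Y_1,\ldots,Y_K$, and set
$$\Gamma=\sum_{j=1}^k\big(L_j(0)-L_j(1/\lambda)\big)\bar Y_j .$$
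By (8), $E\Gamma=\psi(P)-EY_1+o(n^{-1/2})$. The coefficients are $O(1/\lambda)$ and $\operatorname{Var}\bar Y_j=O(\lambda/n)$, so $\operatorname{Var}\Gamma=O(1/(\lambda n))$. Lemma 3 applies, at cost $O(\lambda^{2(p-1)}\tau_n)$.

*Lower bounds.* Use model (3), now with any integer $m\ge1$. Disjoint batches of distinct observations involve fresh values of $\xi$. Given the past and $\Theta$, the output of run $j$ is therefore
$$N\big(\Theta\,\chi(m\|Q_j\|^2),\ t^2\|Q_j\|^2\big).$$
The posterior of $\Theta$ is Gaussian. By (2), its precision is at most
$$m^s+t^{-2}\sum_{j:\,|B_j|>m}|B_j|\ \le\ m^s+\frac{T}{t^2w(m)} .$$
Hence $(\min\{m^{-s/2},t\sqrt{w(m)/T}\},t)$ is hard. For $T=T_D(\varepsilon)$, taking $t=1$ and $m=M_s(\varepsilon)$ gives $\rho\ge\varepsilon$. The bound $n^{-1/2}$ was shown in Section 2.

If $T_n\le\Lambda_0\tau_n$ along a subsequence, take $m=\lceil\lambda n^{1/s}\rceil$ and $t=\lambda^{-s}$ for a large fixed $\lambda$. Then
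$$\sqrt n\rho/t\gtrsim\min\{\lambda^{s/2},(\lambda^{p-1}/\Lambda_0)^{1/2}\},$$
and Lemma 4(b) applies. □

The obstacle is the linear term of $\psi$. It hides the bias in noise unless a constant fraction of the data passes through large batches. Overlap allows this noise to be cancelled.

## 4 OPTIMALITY AMONG BATCHING WITH OVERLAPPING BATCHES

We now allow all procedures. Call $m$ *dyadic* if $m\in\{1,2,4,\ldots\}$, and put
$$u_m=\sqrt{c(m)m^{-s}}=\sqrt{w(m)}\,m^{-\nu}.$$

**Theorem 3** For unrestricted procedures,
$$T_O(\varepsilon)=\varepsilon^{-2}\Big(\sum_{m\text{ dyadic},\ m\le M_s(\varepsilon)}u_m\Big)^2$$
is an optimal budget. If $c(m)=m^p$ with $p>1$, then an efficiency threshold is
$$\tau_n=\begin{cases}n,&p<s,\\ n\log^2n,&p=s,\\ n^{p/s},&p>s.\end{cases}$$
Both are attained with unweighted batches chosen in advance.

We first build the estimator. For disjoint blocks $B_1,\ldots,B_k$ of common size $b$, write $B_J=\bigcup_{i\in J}B_i$ and define
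$$F(B_1,\ldots,B_k)=\frac1{k!}\sum_{\emptyset\ne J\subseteq\{1,\ldots,k\}}(-1)^{k-|J|}\,|J|^k\,\psi(\hat P_{B_J}).\tag{9}$$
Let $\mu_b$ be its expectation. For even $b$, split each $B_i$ into halves $B_i^0,B_i^1$ and define
$$\Delta_b=F(B_1,\ldots,B_k)-2^{-k}\sum_{e\in\{0,1\}^k}F(B_1^{e_1},\ldots,B_k^{e_k}).\tag{10}$$
Both statistics use $kb$ observations and fewer than $2^k+3^k$ distinct runs, each of size at most $kb$.

**Lemma 5** On $\mathcal M_s$:

(a) $|\mu_b-\psi(P)|\lesssim b^{-s/2}$ and $\|F-\mu_b-\int\varphi\,d\hat P_{B_1\cup\cdots\cup B_k}\|_2\lesssim b^{-r/2}$.

(b) $E\Delta_b=\mu_b-\mu_{b/2}$ and $\|\Delta_b\|_2\lesssim b^{-s/2}$.

*Proof.* Let $\tilde h=\psi(P)+h$. Since $|J|\hat P_{B_J}=\sum_{i\in J}\hat P_{B_i}$,
$$|J|^k\int\tilde h\,d\hat P_{B_J}^k=\sum_{i_1,\ldots,i_k\in J}\int\tilde h\,d\hat P_{B_{i_1}}\cdots d\hat P_{B_{i_k}} .$$
Insert this in (9). A tuple with index set $I$ receives the coefficient $\frac1{k!}\sum_{J\supseteq I}(-1)^{k-|J|}$, which vanishes unless $I=\{1,\ldots,k\}$. Only the $k!$ permutations survive. By symmetry,
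$$F=\psi(P)+\int h\,d\hat P_{B_1}\cdots d\hat P_{B_k}+F_R,\tag{11}$$
where $F_R$ is (9) with $R$ in place of $\psi$. Each $B_J$ is an i.i.d. sample of size at least $b$, so $\|F_R\|_2\lesssim b^{-s/2}$.

The integral in (11) has mean zero. By Appendix A.2, it differs from $\int\varphi\,d\hat P_{B_1\cup\cdots\cup B_k}$ by at most $1/b$ in $L^2$. This proves (a).

The integral is also affine in each $\hat P_{B_i}$, and $\hat P_{B_i}=(\hat P_{B_i^0}+\hat P_{B_i^1})/2$. It therefore cancels exactly in (10), as does $\psi(P)$. Only remainder terms are left, which proves (b). □

**Example 2** For $k=1$, (10) is the usual antithetic difference. For $k=2$, (9) is Quenouille's half-sample jackknife. Number the four half-blocks $1,\ldots,4$, and let subscripts denote unions. Then
$$\Delta_b=2\psi_{1234}-\tfrac12\sum_{i<j}\psi_{ij}+\tfrac14\sum_i\psi_i .$$
This combination of eleven runs vanishes identically for every quadratic functional.

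The lower bound must make a procedure pay at every batch size at once. We hide one independent part of the target at each dyadic scale.

**Lemma 6** Let $M=M_s(\varepsilon)$, let $m_0\le M$ be dyadic, and put $U(m_0)=\sum u_m$, summed over dyadic $m\in[m_0,M]$. For every procedure with budget $T$, the pair
$$\big(\min\{\varepsilon,U(m_0)/\sqrt T\},\ m_0^{-\nu}\big)$$
is hard.

*Proof.* In this proof $m$ ranges over the dyadic integers in $[m_0,M]$. Draw independent
$$\theta_m\sim N(0,v_m),\qquad v_m=\varepsilon^2m^{s-1}/256 .$$
Given these, draw all $\xi_m(x)\sim N(\theta_m,1)$ independently, for $x\le N$. Put $y_m(Q)=\int\xi_m\,dQ$ and $z_m(Q)=(Q,y_m(Q))\in\mathbb R^{N+1}$, and define
$$\psi(Q)=\sum_m m^{-\nu}y_m(Q)\,\chi\big(m\|z_m(Q)\|^2\big),\qquad \Theta=\sum_m m^{-\nu}\theta_m .\tag{12}$$

*Verification of (H1).* Put $\varphi=\sum_mm^{-\nu}(\xi_m-y_m(P))$. Let $G$ be the event that:

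- $m\|z_m(P)\|^2\le1/8$ for every $m$;
- the absolute central moment of order $2s+2$ of every $\xi_m$ under $P$ is at most twice its Gaussian value;
- $\int\varphi^2dP$ is within a factor of two of $\sum_mm^{-2\nu}\asymp m_0^{-2\nu}$.

Since $\varepsilon^2M^s\le1$, we have $\sum_mmv_m\le1/128$. By Markov's inequality, $\sum_mm\theta_m^2\le1/16$ with probability at least $7/8$. The law of large numbers then gives $G$ probability at least $3/4$ for large $N$.

On $G$, all cutoffs equal $1$ at $P$, so $(\psi(P)-\Theta)1_G\to0$. Take the linear kernel $h=k^{-1}\sum_i\varphi(x_i)$. Its moments are bounded because $\sum_m m^{-\nu}\lesssim1$. The remainder is $\sum_mR_m$, where
$$R_m(Q)=-m^{-\nu}y_m(Q)\big\{1-\chi(m\|z_m(Q)\|^2)\big\}.$$
Let $W=\sqrt m\,\|z_m(Q)-z_m(P)\|$. Then $R_m(Q)=0$ if $W\le8^{-1/2}$, and $\sqrt m|y_m(Q)|\le2W$ otherwise. Therefore
$$|R_m(Q)|\lesssim m^{-s/2}\min(W,W^{s+1}).$$
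For $Q=\hat P_j$, (A.1) gives $\|W\|_{2s+2}\lesssim\sqrt{m/j}$. It follows that
$$\|R_m(\hat P_j)\|_2\lesssim j^{-s/2}\min\{(m/j)^{-\nu},(m/j)^{1/2}\}.$$
The sum over dyadic $m$ is $O(j^{-s/2})$, uniformly in $j$ and in the number of scales. This proves (H1).

*Verification of (H2).* By (2), the $m$th term of (12) vanishes in every run of size at most $m$. For each larger run, reveal $\xi_m(x)$ at all points of its batch. These values determine all outputs. Let $D_m$ be the number of distinct points revealed at scale $m$.

Each new point is selected from past information and yields a fresh $N(\theta_m,1)$ observation. The likelihood thus factors over scales, however adaptive the procedure is. The $\theta_m$ are conditionally independent Gaussians with precisions $1/v_m+D_m$, and $\Theta$ is conditionally Gaussian with variance
$$V=\sum_m\frac1{256\,\varepsilon^{-2}+D_mm^{2\nu}}\ \ge\ \frac12\min\Big\{\frac{\varepsilon^2}{256},\ \sum_m\frac{m^{-2\nu}}{D_m}\Big\}.\tag{13}$$
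For the inequality, consider separately whether some $m$ has $D_mm^{2\nu}\le256\,\varepsilon^{-2}$.

Put $d_{m_0}=w(m_0)$, and $d_m=w(m)-w(m/2)\ge0$ for $m>m_0$. On every sample path,
$$\sum_md_mD_m\le\sum_j|B_j|\sum_{m<|B_j|}d_m\le\sum_j|B_j|\,w(|B_j|)\le T .$$
By the Cauchy–Schwarz inequality,
$$\sum_m\frac{m^{-2\nu}}{D_m}\ge\frac1T\Big(\sum_m\sqrt{d_m}\,m^{-\nu}\Big)^2 .$$
Finally, $\sqrt{w(m)}\le\sum_{m'\le m}\sqrt{d_{m'}}$. Summing a geometric series gives $U(m_0)\lesssim\sum_m\sqrt{d_m}\,m^{-\nu}$. With (13), this yields $V\gtrsim\min\{\varepsilon^2,U(m_0)^2/T\}$. □

*Proof of Theorem 3.* *The correction term.* Let $q$ be the smallest power of two with $q\ge k$. Suppose $M=M_s(\varepsilon)\ge q$, and let $U=U(1)$. Fix a dyadic $b_0\le M/q$. For dyadic $b\in(b_0,M/q]$, put
$$\pi_b=u_{qb}/U+b^{-\nu},\qquad N_b=\lceil\varepsilon^{-2}b^{-s}/\pi_b\rceil .$$
Let $\bar\Delta_b$ be the average of $N_b$ copies of $\Delta_b$. Use separate observations for all copies at all levels, and set $\Gamma=\sum_b\bar\Delta_b$.

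By Lemma 5, $E\Gamma=\mu_{M/q}-\mu_{b_0}$ and $|\mu_{M/q}-\psi(P)|\lesssim\varepsilon$. Also $\operatorname{Var}\Gamma\lesssim\varepsilon^2\sum_b\pi_b\lesssim\varepsilon^2$. Hence
$$\|\Gamma-(\psi(P)-\mu_{b_0})\|_2\lesssim\varepsilon.\tag{14}$$
Since $\pi_b\ge u_{qb}/U$, the cost of $\Gamma$ is at most a constant times
$$\sum_bN_b\,c(qb)\lesssim\varepsilon^{-2}U\sum_bu_{qb}+\sum_bc(qb)\lesssim T_O(\varepsilon).\tag{15}$$
The last step uses $\sum_bc(qb)\le2c(M)=2M^su_M^2\le2\varepsilon^{-2}U^2$. Since $\pi_b\ge b^{-\nu}$, the number of observations used is
$$\sum_bkbN_b\lesssim\varepsilon^{-2}b_0^{-\nu}+M.\tag{16}$$

*Upper bounds.* Take $b_0=1$, and add to $\Gamma$ the average of $\lceil\varepsilon^{-2}\rceil$ independent copies of $F$ with blocks of size one. This average has mean $\mu_1$, variance $O(\varepsilon^2)$ and cost $O(\varepsilon^{-2}c(q))=O(T_O(\varepsilon))$. By (14)–(16), Lemma 2 applies.

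Now let $c(m)=m^p$, so that $T_O(n^{-1/2})\asymp\tau_n$ for $n\ge2$. Suppose $T_n/\tau_n\to\infty$. Let $\lambda\to\infty$ slowly, with $\lambda\le\log n$. Put $\varepsilon=(\lambda n)^{-1/2}$, and let $b_0$ be the least dyadic integer with $b_0^\nu\ge\lambda^2$.

By (16), $\Gamma$ needs only $o(n)$ observations. Let $Y_1,\ldots,Y_K$ be copies of $F$ with block size $b_0$, computed on $K=\lfloor n/(kb_0)\rfloor$ disjoint groups. These may share data with $\Gamma$. Lemma 5(a) and (14) verify the conditions of Lemma 3, so (1) is efficient. Its cost is
$$O\big(nb_0^{p-1}+T_O(\varepsilon)\big)=O(\lambda^A\tau_n)$$
for a constant $A$. This is below $T_n$ if $\lambda$ grows slowly enough.

*Lower bounds.* For $T=T_O(\varepsilon)$, Lemma 6 with $m_0=1$ gives $\rho=\varepsilon$. With the hard pair $(n^{-1/2},1)$ and Lemma 4(a), this proves the first claim.

Suppose $T_n\le\Lambda_0\tau_n$ along a subsequence. Apply Lemma 6 with $\varepsilon=n^{-1/2}$ and a large fixed $m_0$. This gives
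$$\sqrt n\rho/t=\min\big\{m_0^\nu,\ m_0^\nu U(m_0)\sqrt{n/T_n}\big\}.$$
If $p<s$, the second entry is at least $m_0^{(p-1)/2}/\sqrt{\Lambda_0}$. If $p\ge s$, then $U(m_0)/U(1)\to1$ and $nU(1)^2\asymp\tau_n$, so the second entry is eventually $\gtrsim m_0^\nu/\sqrt{\Lambda_0}$. In both cases the ratio can be made arbitrarily large through $m_0$, and Lemma 4(b) applies. □

Theorem 3 also identifies the models for which root-$n$ inference is possible at linear cost. For a fixed cost function, a budget of order $n$ gives minimax length of order $n^{-1/2}$ if and only if
$$\sum_{j\ge0}\sqrt{c(2^j)\,2^{-js}}<\infty .$$

**Example 3** Let $c(m)=m^3$ and $s=4$. A full-data run costs $n^3$. The efficiency thresholds are $n^2$ for equal batches, $n^{3/2}$ for disjoint batches and $n$ for overlapping batches. Ordinary antithetic differences with extrapolation give the bound $n^{5/4}$.

The efficient interval (1) requires $s$ and $p$ to choose its batches, but its width comes from the outputs alone. It is scale equivariant, so it applies whenever some positive multiple of $\psi$ satisfies Assumption 1 with $\sigma>0$.

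## 5 EXTENSIONS TO DEPENDENT DATA

The uniformity in Theorem 3 gives an upper bound for time series, at a polylogarithmic extra cost. Here the constants may depend on the process and on the functional.

**Theorem 4** Let $(X_i)$ be stationary on a Polish space, with geometrically decaying $\beta$-mixing coefficients and marginal law $P$. Let $\psi$ be as in Example 1, and put $\bar\Phi_b=b^{-1}\sum_{i\le b}\Phi(X_i)$. Suppose that
$$E\|\bar\Phi_b-\theta\|^{2s}=O(b^{-s}),\qquad b\operatorname{Var}A_1(\bar\Phi_b)\to\sigma_\infty^2>0 .$$
Let $c(m)=m^p$ with $p>1$, and let $\tau_n$ be as in Theorem 3. There is an interval of cost $O(\tau_n\log^{3p+1}n)$ whose coverage tends to $1-\alpha$ and which satisfies $\sqrt n|\mathcal C|\to2z_{1-\alpha/2}\sigma_\infty$ in probability.

*Proof.* Divide the data into as many segments of length $b=\lceil\log n\rceil^3$ as possible, separated by gaps of length $\lceil\log n\rceil^2$. Their number $n'$ satisfies $n'b/n\to1$. By Appendix A.3, the segments agree with i.i.d. copies with probability tending to one.

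Treat each segment as one observation, with feature equal to its average of $\Phi$. A run on $m$ segments returns $f$ at their mean feature and costs $b^pm^p$. Example 1 applies with $\delta=O(b^{-1/2})$. Hence, for a fixed $\kappa>0$ and all large $n$, the functional $\kappa\sqrt b\,\psi$ belongs to $\mathcal M_s$, and its influence standard deviation tends to $\kappa\sigma_\infty$.

Apply the efficient interval of Theorem 3 with budget $b^p\tau_{n'}\log n'$. By uniformity and scale equivariance, it has the stated coverage, and its length is asymptotic to $2z_{1-\alpha/2}\sigma_\infty/\sqrt{n'b}$. □

## 6 CONCLUSION AND DISCUSSION

For i.i.d. data, the class $\mathcal M_s$, and any cost with $c(m)/m$ nondecreasing, we determined the minimax CI length under a computation budget up to constants. For power costs with $p>1$, we found exactly which budgets allow full-data efficiency. Equal, uneven and overlapping designs, which tie when runs are counted, are strictly ordered when $s>2$. The optimal design covers the data with small batches and removes their bias using progressively fewer large, overlapping ones.

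These results have limits. The lower bounds are worst-case statements, and their hard instances have a dimension that grows with $n$. A particular low-dimensional model, or one whose internal structure is available, may admit faster methods. The smoothness $s$ must be specified. The weights in (9) and the number of runs in (10) grow exponentially with $k$, and we have not studied finite-sample performance numerically. For dependent data we prove only an upper bound.

## A REVIEW OF SOME USEFUL RESULTS

### A.1 Moments of Hilbert-Valued Averages

Let $Z_1,\ldots,Z_m$ be i.i.d. and centered in a separable Hilbert space, and let $a\ge2$. The Marcinkiewicz–Zygmund inequality (see Pinelis 1994) gives
$$E\Big\|\frac1m\sum_iZ_i\Big\|^a\le C_a\,m^{-a/2}E\|Z_1\|^a,\tag{A.1}$$
where $C_a$ depends only on $a$.

### A.2 Hoeffding's Decomposition

A centered square-integrable kernel of independent variables is an orthogonal sum $h=\sum_{J\ne\emptyset}h_J$, where $h_J$ depends on the variables in $J$ and is centered in each of them (Hoeffding 1948). Under Assumption 1, the one-variable terms are $\varphi/k$.

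The average of $h_J$ over a product of independent blocks of size $b$ has variance $b^{-|J|}Eh_J^2$. The U-statistic with kernel $h$ on $m\ge k$ observations differs from $\int\varphi\,d\hat P_m$ by $O(1/m)$ in $L^2$.

### A.3 Berbee's Coupling

Consider $n'$ segments of a Polish-valued process, separated by gaps of length at least $j$. On an enlarged probability space there are independent segments with the same individual laws that all agree with the originals, except with probability at most $n'\beta(j)$. This follows by iterating the coupling lemma of Berbee (1979).

## B MATH DETAILS

### B.1 Proof of Lemma 1

Group the index tuples in $\int h\,d\hat P_m^k$ by their pattern of ties. A pattern with $j$ distinct indices has total weight $m(m-1)\cdots(m-j+1)/m^k$. This is a polynomial in $1/m$ of degree at most $k-1$, with zero constant term when $j<k$. The pattern with $j=k$ has mean zero. This gives the bias expansion.

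For $m\ge k$, the patterns with ties have total weight $O(1/m)$. The integral therefore differs from the U-statistic by $O(1/m)$ in $L^2$. Appendix A.2 and the bound on $R$ give the first claim. For $m<k$ it is immediate. □

### B.2 Proof of Lemma 2

Since $T$ is decreasing, we may replace $\varepsilon$ by $\max(\varepsilon,n^{-1/2})$. Use the assumed estimator at accuracy $\lambda\varepsilon$, for a large constant $\lambda$. Because $T(\lambda\varepsilon)\le\lambda^{-2}T(\varepsilon)$, it costs at most $T(\varepsilon)$. It uses at most $\varepsilon^{-2}\le n$ observations.

If $\lambda\varepsilon$ exceeds the permitted constant, use $\psi(\hat P_1)$ instead. Its cost is $c(1)\le T(\varepsilon)$ and its error is at most $2\lesssim\varepsilon$. In either case, Chebyshev's inequality gives a valid interval of length $O(\varepsilon)$. □

### B.3 Proof of Lemma 3

Write $Y_i-EY_i=Z_i+e_i$, where $Z_i$ is the average of $\varphi$ over group $i$. The $e_i$ are i.i.d. and centered, so $\|\bar e\|_2=o(n^{-1/2})$. Also,
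$$E\Big(\bar Z-\int\varphi\,d\hat P_n\Big)^2=\sigma^2\Big(\frac1{Kd}-\frac1n\Big)=o(1/n).$$
The center of (1) thus equals $\psi(P)+\int\varphi\,d\hat P_n+o(n^{-1/2})$ in $L^2$. Lemma 1 gives the comparison with $\psi(\hat P_n)$. Lyapunov's theorem gives asymptotic normality, uniformly for $\sigma\ge\sigma_0$.

The variables $\sqrt d\,Z_i$ have variance $\sigma^2$, and their moments of order $2s>2$ are bounded by (A.1). Their sample variance therefore converges to $\sigma^2$ in probability, uniformly. The sample standard deviation is a seminorm, and that of the $\sqrt d\,e_i$ tends to zero in $L^2$. Hence $\sqrt d\,S-\sigma\to0$ uniformly in probability, which completes the proof. □

### B.4 Proof of Lemma 4

Run the procedure on $\kappa\psi$. Suppose its coverage is at least $\gamma>0$ at every model that occurs on $G$. Under the joint law,
$$P(G,\ \kappa\psi(P)\in\mathcal C)\ge3\gamma/4 .$$
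The observations are distinct with probability at least $1-n^2/N$. In that case, (H2) bounds the conditional density of $\kappa\Theta$ by $O(1/\rho)$. By (H1), there is a constant $a>0$, depending only on $s$, such that for large $N$
$$P(G,\ \kappa\psi(P)\in\mathcal C,\ |\mathcal C|\le a\gamma\rho)\le\gamma/4 .$$
Consequently, some member of $\mathcal M_s$ with $\sigma\asymp t$ satisfies
$$P(|\mathcal C|>a\gamma\rho)\ge\gamma/2 .$$
Taking $\gamma=1-\alpha$ proves (a).

For (b), take $\gamma=(1-\alpha)/2$ and fix $t$. An efficient sequence eventually has coverage at least $\gamma$ at all models with $\sigma\asymp t$. At these models, $P(|\mathcal C|>3z_{1-\alpha/2}\sigma/\sqrt n)\to0$ uniformly. Thus $\sqrt n\rho_n/t$ is eventually bounded by a constant that does not depend on $t$. This contradicts the hypothesis when $\Lambda$ is large. □
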